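# Exact Sparse Binary Vector Similarity Search in Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the $m$ rows of a binary matrix $A$ and a query vector $x$ each have at most $k$ ones. How quickly can an index of polynomial size find the large entries of $Ax$, exactly and in the worst case? Enumerating subsets of the query takes up to $2^k$ steps. For all constants $C>1$ and $\delta>0$, we give a deterministic index of size $m^C2^{O(k)}$ that finds a row meeting a given threshold in time $O((\beta+\delta)^k\lg m)$, in any dimension, where $\beta=1+(C-1)^{C-1}/C^C$. With size $m^Ck^{O(k)}$ it reports all such rows in constant additional time each. A refined bound has the optimal exponent for every threshold in the semigroup model when $1\ll k\ll\lg m$, and on pointer machines when $\lg\lg m\ll k\ll\lg m/\lg\lg m$. For $k=O(\lg m)$ we obtain polynomial space and query time $O(m^\gamma)$ for every constant $\gamma>0$. The method extends to dense binary vectors with few mismatches or wildcards.

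## 1 Introduction

How much memory does it take to trace a half-remembered quotation? Suppose we have twenty words and want every dictionary entry that contains ten of them. We could index the ten-word subsets of each entry and look up all 184,756 ten-word subsets of the query. We could instead store the answer to every possible query, in a table whose size is the twentieth power of the vocabulary. Between these extremes, what can be done with quadratic or cubic space?

Levchenko, Ma, Xiao and Zhang [20] gave an exact deterministic algorithm for this problem, which merges tree-shaped inverted lists and updates the result as the query changes. They wanted a query cost governed by the size of the answer. They also showed that their algorithm can take time linear in the dictionary to return nothing, and left this worst case for future work.

We determine how far the worst case can be reduced with polynomial space. The answer has a closed form. For example, quadratic space lowers the exponential term from $2^k$ to $(5/4)^k$ for small $k$, and in the two standard models of range searching no smaller base is possible.

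### 1.1 Problem Description

The *dictionary* is a binary $m\times n$ matrix $A$ with at most $k$ ones per row. A query is a list of the at most $k$ ones of a vector $x$, together with a threshold $1\le t\le k$. Row $i$ *matches* if $A_ix\ge t$, and $occ$ denotes the number of matches. The dimension $n$ is unrestricted.

For $C>1$ define

$$z=z_C=\frac{(C-1)^{C-1}}{C^C},\qquad Q_C(k,t)=\begin{cases}z^t\,2^{kH(t/k)}&\text{if }t\le zk,\\ (1-z)^{-(k-t)}&\text{if }t\ge zk,\end{cases}$$

where $H$ is the binary entropy function. The maximum of $Q_C(k,t)$ over $t$ is $(1+z)^k$, up to a factor $k+1$.

| $C$ | $\to1$ | $1.5$ | $2$ | $3$ | $10$ |
|---|---|---|---|---|---|
| $1+z$ | $2$ | $1.385$ | $5/4$ | $31/27$ | $1.039$ |
| $1/(1-z)$ | $\infty$ | $1.626$ | $4/3$ | $27/23$ | $1.040$ |

For all constants $C>1$ and $\delta>0$ we prove the following.

**Upper bound** (Theorem 8). An index of size $O(m^C(8C)^{2k})$ finds a match, if there is one, in time $O(2^{\delta k}Q_C(k,t)\lg m)$. An index of size $m^Ck^{O(k)}$ reports all matches in $O(occ)$ additional time. Both are deterministic.

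**Lower bound** (Theorem 10). If $k$ and $(\lg m)/k$ are large enough, an index of size $m^C$ needs search time $2^{-\delta k}Q_C(k,t)$. This holds in the semigroup model, and on pointer machines that spend constant time per reported match. In the latter model, answering queries incrementally saves at most a factor $k$ (Corollary 12). We prove no lower bound for unrestricted random access machines.

**Logarithmic sparsity** (Corollary 9). If $k=O(\lg m)$, then polynomial space and pre-processing time suffice to find a match in time $O(m^\gamma)$, for every constant $\gamma>0$. This range includes the bad example of [20].

### 1.2 Other Applications

The same index finds the exact best row under Jaccard or cosine similarity, and under any score that increases with the set of shared attributes.

It also applies to arbitrary binary vectors when the query has at most $r$ wildcards or allows at most $r$ mismatches. In space $m^C2^{O(r)}$ beyond the input, the exponential term of the query time is $(1+z+\delta)^r$ for wildcards and $(1/(1-z)+\delta)^r$ for mismatches. Both bases are optimal for reporting on pointer machines when $\sqrt{\lg m}\ll r\ll\lg m/\lg\lg m$.

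### 1.3 Related Work

Hashing methods for set similarity [3, 10] need a gap between matching and non-matching rows. Exact subset queries have been studied in [8, 17], with bounds that depend on the dimension. Under the Strong Exponential Time Hypothesis, no index built in a fixed polynomial time answers subset queries in strongly sublinear time in all dimensions $O(\lg m)$ [22, 17]. Padding turns subset queries into threshold queries, so under that hypothesis Corollary 9 cannot be extended to $k=\omega(\lg m)$. For $k=o(\lg m)$ and unrestricted $n$, we know of no earlier exact index of fixed polynomial size that improves on the base 2.

For $r$ wildcards, Cole, Gottlieb and Lewenstein [12] obtain a search term of about $2^r$. Bille et al. [7] remove that term at the cost of a factor $2^{r^2}$ in space. Andoni, Jiang and Weinstein [4] handle $c\lg m$ wildcards in nearly linear space and time $m^{1-1/\Theta(c\lg^2c)}$. Afshani and Nielsen [2] show that, for $r$ above $3\sqrt{\lg m}$ and sublogarithmic, search time $2^{r/2}$ on a pointer machine requires space $m^{1+\Omega(1/\lg r)}$. In the range given in Section 1.2, our bounds identify the correct space exponent as the solution of $1+z_C=\sqrt2$, about $1.44$. For mismatches, see [12, 18, 6] for upper bounds and [11] for lower bounds.

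The constant $1+z$ was found in another setting by Esmer, Kulik, Marx, Neuen and Sharma [13, 14]. They show that about $(1+z)^k$ subsets of a weighted $k$-set suffice to enclose every subset in one at most $C$ times heavier. Their weights are fixed in advance. Our main technical step, Lemma 6, obtains the same constant when the weight of an element depends arbitrarily on which earlier elements were chosen.

We borrow several other ideas. Our prices are a variant of prediction with specialists [16]. The proof of Lemma 6 uses a quadratic potential, as in the drift-plus-penalty method [21]. The pointer machine argument follows Chazelle [9] and Afshani [1]. Section 4 uses parity sketches [19] and sparse covers [5].

### 1.4 Organization

Section 2 presents the algorithm and proves it correct. Section 3 bounds its cost and proves the lower bound. Section 4 treats other similarity measures and dense vectors, and Section 5 lists what remains open.

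## 2 The Algorithm

The index stores precomputed answers for a family of column sets $Y$. A query selects a few stored subsets of $x$ so that every match is already a match for one of them.

To choose the family, we give each column a price that measures how surprising it is after the columns chosen before it. The columns of any one row cost about $\lg m$ in total, and we store every set that costs at most $C$ times as much. Thus the query algorithm can afford some wrong guesses about which of its columns belong to a matching row.

### 2.1 Notation

We identify vectors with their sets of ones, write $[u]=\{1,\dots,u\}$, and put $\max\emptyset=0$. A *prefix* of $Y$ is a set $Y\cap[u]$. We assume $m,k\ge2$ and discard the zero columns of $A$, also from queries. A word holds a pointer, a column index or an $O(\lg mk)$-bit integer. Hidden constants may depend on $C$ and $\delta$.

Elementary calculus gives

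$$z=\max_{0\le y\le1}y^{C-1}(1-y)<1,\qquad Q_C(k,t)=\min_{0<a\le1}a^{-t}(1-az)^{-(k-t)}.\tag{1}$$

Taking $a=1/(1+z)$ and $a=1$, and using $\binom kt(az)^t(1-az)^{k-t}\le1$, we get

$$\binom ktz^t\le Q_C(k,t)\le\min\{(1+z)^k,\ (1-z)^{-(k-t)}\}.\tag{2}$$

By (1), a small enough change in $C$ changes $Q_C(k,t)$ by a factor of at most $2^{\delta k}$, uniformly in $k$ and $t$. We call this *continuity*. In particular, we may take $C$ rational.

A *price rule* on an ordered set assigns a number $\theta(Y,u)\ge0$ to each subset $Y$ and each element $u>\max Y$. Define

$$\mathrm{cost}_S(Y)=\sum_{u\in Y\cap S}\theta(Y\cap[u-1],u),\qquad \mathrm{cost}(Y)=\mathrm{cost}_Y(Y).$$

So $\mathrm{cost}_S(Y)$ is the part of the cost of $Y$ that is spent on elements of $S$.

### 2.2 Pre-Processing

Let $\eta=1/\lceil C\rceil$, $\rho=1+\eta$ and $L=\lceil\lg m+2k\lg\rho\rceil$. We define a price rule on the columns by induction on $|Y|$:

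$$w_i(Y,u)=\frac{2^{\mathrm{cost}_{A_i}(Y)}}{m\,\rho^{|Y|+|A_i\cap[u]|}},\qquad q(Y,u)=\sum_{i:\,u\in A_i}w_i(Y,u),\qquad \theta(Y,u)=\Big\lfloor\lg\Big(1+\frac{\eta}{q(Y,u)}\Big)\Big\rfloor.$$

A row gains weight whenever an expensive column of that row is chosen, and its other columns then become cheaper.

**Lemma 1.** *For every $Y$ with $|Y|\le k$ and every row $i$,*

$$\mathrm{cost}_{A_i}(Y)\le L\qquad\text{and}\qquad\sum_{u>\max Y}2^{-\theta(Y,u)}\le2/\eta^2.$$

*Proof.* Let $\Phi(Y)=\sum_iw_i(Y,\max Y)$, so that $\Phi(\emptyset)=1$. For $u>\max Y$,

$$\rho\,\Phi(Y\cup\{u\})=\sum_iw_i(Y,u)+(2^{\theta(Y,u)}-1)\,q(Y,u)\le\Phi(Y)+\eta.$$

Hence $\Phi(Y)\le1$ for all $Y$. Keeping only the term of row $i$ gives $2^{\mathrm{cost}_{A_i}(Y)}\le m\rho^{2k}$, which is the first claim.

If $u$ is the $l$-th element of $A_i$ after $\max Y$, then $w_i(Y,u)=\rho^{-l}w_i(Y,\max Y)$. Therefore

$$\sum_{u>\max Y}q(Y,u)\le\Phi(Y)\sum_{l\ge1}\rho^{-l}\le1/\eta.$$

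Since $2^{-\theta(Y,u)}\le2q(Y,u)/\eta$, the second claim follows. □

The *price trie* $\mathcal T$ consists of all $Y$ with $|Y|\le k$ and $\mathrm{cost}(Y)\le CL$. It is closed under taking prefixes. Each node keeps its children and their prices in a balanced search tree. For each $t$, node $Y$ also keeps the least $i$ with $|A_i\cap Y|\ge t$, if one exists. The trie can be built from the root, with exact rational arithmetic, in time polynomial in $m$ and $k$ per node.

**Lemma 2.** $|\mathcal T|=O(m^C(60C^2)^k)$.

*Proof.* By Lemma 1 and induction, $\sum_{|Y|=j}2^{-\mathrm{cost}(Y)}\le(2/\eta^2)^j$ for $j\le k$. So $|\mathcal T|\le2^{CL}\cdot2(2/\eta^2)^k$. Now use $2^{CL}\le2^Cm^Ce^{2k}$ and $2e^2\lceil C\rceil^2<60C^2$. □

### 2.3 Answering Queries

The query algorithm has three constant parameters, chosen in Section 3: rationals $1<C'<C$ and $0<\epsilon\le\min\{1/2,C-C'\}$, and a block length $b$.

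Given a price rule on a block $U$, we say that $Z\subseteq U$ *serves* $S$ if $S\subseteq Z$ and every prefix $Z'$ of $Z$ satisfies

$$\mathrm{cost}(Z')\le C'\,\mathrm{cost}_S(Z')+\epsilon b.$$

Every set serves itself. The *weight* of a family $\mathcal Z$ is $\sum_{Z\in\mathcal Z}e^{-\epsilon\,\mathrm{cost}(Z)}$.

If $|x|<t$ there is no match. Otherwise, cut $x$ into consecutive blocks $U_1,\dots,U_h$ of $b$ elements, where the last block may be short. On entering block $U_j$ at trie node $Y$, we use the *local* price rule

$$\tilde\theta(Z,u)=\begin{cases}(k/L)\,\theta(Y\cup Z,u)&\text{if }Y\cup Z\cup\{u\}\in\mathcal T,\\ Ck+1&\text{otherwise.}\end{cases}$$

The search starts with $\mathsf{Cover}(\emptyset,0,1)$. Its second argument is a guess for the number of elements of a matching $t$-set that have been passed so far.

```
    Algorithm Cover(Y, s, j):
1     If j > h, then record the leaf Y and return.
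2     For each s' from 0 to |U_j| such that s + s' ≤ t and
          |U_1| + ... + |U_j| − (s + s') ≤ |x| − t, do
3       If |U_j| = b, then
4         F ← a family serving every s'-subset of U_j under the local
              prices, of weight at most twice the minimum,
5       else
6         F ← the family of all s'-subsets of U_j.
7       Assign each s'-subset of U_j to one member of F that serves it.
8       For each Z in F such that Y ∪ Z is in the trie, do
9         Cover(Y ∪ Z, s + s', j + 1)
10    end.
```

Line 4 is a set cover problem of constant size, which we solve by exhaustive search. The algorithm returns the least row stored for threshold $t$ at any of its leaves.

Consider the path to a leaf $Y=Z_1\cup\dots\cup Z_h$, and let $\mathcal G_j$ be the family assigned to $Z_j$ on line 7. The *share* of this leaf is

$$\mathcal S=\{S_1\cup\dots\cup S_h: S_j\in\mathcal G_j\}.$$

The conditions on line 2 force $s=t$ at a leaf, so $\mathcal S$ consists of $t$-subsets of $Y$.

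**Lemma 3.** *The shares of distinct leaves are disjoint. Every $t$-subset of $x$ that is contained in a row belongs to some share.*

*Proof.* Where the paths to two leaves diverge, they use different values of $s'$ or different sets $Z$. In both cases the assigned families are disjoint.

Let $S\subseteq x\cap A_i$ with $|S|=t$. In block $U_j$, take $s'=|S\cap U_j|$, which line 2 allows, and follow the set $Z$ to which $S\cap U_j$ is assigned. We must show that this path stays in $\mathcal T$.

Add the elements of the chosen sets one at a time. We claim that the current set $Y'$ always satisfies

$$\mathrm{cost}(Y')\le C'\,\mathrm{cost}_S(Y')+\epsilon bfL/k,\tag{3}$$

where $f$ is the number of full blocks entered. By Lemma 1 and $bf\le k$, the right side is at most $CL$. Thus (3) implies $Y'\in\mathcal T$.

Adding an element of $S$ preserves (3), because $C'>1$. An element $u\notin S$ is added only in a full block. Let $\tilde\theta$ be its local price. By induction, the local prices of the earlier elements of $Z$ are their true prices times $k/L$. Multiply the serving condition for the prefix ending at $u$ by $L/k$, and add (3) as it stood before the block was entered. This gives

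$$\mathrm{cost}(Y')+(L/k)\,\tilde\theta\le C'\,\mathrm{cost}_S(Y')+\epsilon bfL/k\le CL.$$

So $\tilde\theta\ne Ck+1$. Hence $(L/k)\tilde\theta$ is the true price of $u$, and (3) holds for $Y'\cup\{u\}$. □

Every leaf is a subset of $x$. It follows that the answer to the query is exactly the union, over the leaves $Y$, of the sets $\{i:|A_i\cap Y|\ge t\}$.

### 2.4 Reporting All Matches

A row may match at exponentially many leaves, and we do not want to pay for each occurrence. The following filter removes almost all repetitions.

**Lemma 4.** *Let each row $i$ of a set $R$ have a set $B_i$ of at most $k$ blockers, and put $R(W)=\{i\in R:B_i\cap W=\emptyset\}$. There is a tree with $k^{O(k)}$ nodes, each node $v$ labeled by a set $W_v$, with the following property. Given $W$ with $|W|\le k$, a walk taking $k^{O(1)}$ time finds a node with $W_v\subseteq W$ and $|R(W_v)|\le2|R(W)|$.*

*Proof.* The root has label $\emptyset$. Call a column *heavy* at $v$ if it blocks more than $|R(W_v)|/2k$ rows of $R(W_v)$. There are at most $2k^2$ heavy columns, and none lies in $W_v$. If $|W_v|<k$, give $v$ a child labeled $W_v\cup\{u\}$ for each heavy $u$.

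The walk descends as long as some element of $W$ is heavy. When it stops, $W$ blocks at most half of $R(W_v)$. □

We build the following structures for each threshold $t$. If $|A_i\cap W|\ge t$, the *head* of row $i$ in $W$ is the set of the $t$ smallest elements of $A_i\cap W$.

*Row lists.* For each $t$-set $S$ contained in a row, apply Lemma 4 to $R_S=\{i:S\subseteq A_i\}$, with blockers $\{u\in A_i\setminus S:u<\max S\}$. For $W\supseteq S$, the set $R_S(W)$ consists of the rows whose head in $W$ is $S$. Store the list $R_S(W_v)$ at each node $v$. Since $\sum_S|R_S|\le m2^k$, this takes $mk^{O(k)}$ words.

*Leaf filters.* A share of a leaf $Y$ is described by the sizes of the pieces $Z_j$ and by the families $\mathcal G_j$. As $b$ is constant, this takes $O(k)$ bits. For each $Y\in\mathcal T$ and each description of a family $\mathcal S$ of $t$-subsets of $Y$, apply Lemma 4 to the set $R$ of rows whose head in $Y$ lies in $\mathcal S$. The blockers of such a row are its elements outside $Y$ that precede the last element of that head. For every $W$, the set $R(W)$ then consists of the rows whose head in $Y\cup W$ lies in $\mathcal S$. That is,

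$$R(W)=\bigsqcup_{S\in\mathcal S}R_S(Y\cup W).\tag{4}$$

At each node $v$ with $|Y\cup W_v|\le k$, store one pointer for every $S\in\mathcal S$ with $R_S(Y\cup W_v)\ne\emptyset$. It leads to the row list found by walking the tree of $S$ with $Y\cup W_v$. There are at most $2^k$ pointers per node, so the total size is $|\mathcal T|k^{O(k)}$.

At each leaf of $\mathsf{Cover}$, we look up its share in a binary trie attached to $Y$, walk its filter with $W=x$, and scan the lists pointed to. A mark bit per row, cleared after the query, suppresses duplicates.

**Lemma 5.** *This procedure reports exactly the matches, in time $k^{O(1)}$ per leaf plus $O(occ)$.*

*Proof.* Every scanned row contains a $t$-subset of $x$, so it matches. At a leaf with share $\mathcal S$, the set $R(x)$ consists of the rows whose head in $x$ lies in $\mathcal S$. By Lemma 4 and (4), the scanned lists contain $R(W_v)\supseteq R(x)$. They are non-empty and have total length at most $2|R(W_v)|\le4|R(x)|$. By Lemma 3, the sets $R(x)$ of the leaves partition the matches. □

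## 3 Analysis

### 3.1 Covering Under Adaptive Prices

The running time depends on the weight of the families on line 4. Write $z'=z_{C'}$.

**Lemma 6.** *Fix $C'>1$ and $0<\epsilon\le1/2$, and let $b=g^3$ for a sufficiently large integer $g$. For every price rule on $[b]$, every $0\le s\le b$ and every $0<a\le1$, some family serving all $s$-subsets has weight at most*

$$e^{3\epsilon b}\,a^{-s}(1-az')^{-(b-s)}.$$

*Proof.* Put $P=a^s(1-az')^{b-s}$ and $M=\epsilon^{-1}\ln(1/\epsilon)$. Asymptotic notation in this proof refers to $g\to\infty$ and depends only on $C'$ and $\epsilon$.

We consider random processes that build $Z$ by scanning $u=1,\dots,b$. Let $\theta_u=\theta(Z\cap[u-1],u)$. Call step $u$ *cheap* if $\theta_u\le M$ and *dear* otherwise. Group the steps into $g^2$ rounds of $g$ steps each.

*A process that does not know the target.* An *advice* specifies one number from $\{0,1,\dots,\lfloor bM\rfloor\}/g^2$ for each round. Let $\lambda_u$ be the number for the round containing $u$. Given an advice $\lambda$, include a dear $u$ with probability $\epsilon$, and a cheap $u$ with probability

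$$p_u=a\,y_u^{C'-1},\qquad\text{where }y_u=e^{-\lambda_u\theta_u}.$$

Call the resulting distribution $\nu_\lambda$. Let $\nu$ be its average over all advices, of which there are at most $(bM+1)^{g^2}=e^{o(b)}$. We will show that every $s$-set $S$ satisfies

$$\sum_{Z\text{ serves }S}\nu(Z)\,e^{\epsilon\,\mathrm{cost}(Z)}\ge Pe^{-2\epsilon b-o(b)}.\tag{5}$$

*A process that knows the target.* Fix $S$. The second process, with distribution $\mu$, keeps a debt $D_u=\Delta_1+\dots+\Delta_u$, where

$$\Delta_u=\begin{cases}-(C'-1)\theta_u&\text{if }u\text{ is cheap and }u\in S,\\ \theta_u&\text{if }u\text{ is cheap and }u\in Z\setminus S,\\ 0&\text{otherwise.}\end{cases}$$

At the start of each round, with current debt $D$, it sets that round's advice to $\lfloor D^+\rfloor/g^2$, where $D^+=\max\{D,0\}$. It includes every $u\in S$ and no dear $u\notin S$. It includes a cheap $u\notin S$ with probability $p_uy_u/N_u$, where $N_u=1-p_u(1-y_u)$. By (1), $N_u\ge1-az'$. Also $N_u\ge y_u$.

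An outcome $Z$ of $\mu$ determines an advice $\lambda$. At step $u$, the probability of the choice made under $\nu_\lambda$, divided by its probability under $\mu$, is as follows.

| | $u\in S$ | $u\notin S$ |
|---|---|---|
| cheap | $a\,e^{\lambda_u\Delta_u}$ | $N_u\,e^{\lambda_u\Delta_u}$ |
| dear | $\epsilon\ge e^{-\epsilon\theta_u}$ | $1-\epsilon\ge e^{-2\epsilon}$ |

Multiplying over all steps gives

$$\nu_\lambda(Z)\ge\mu(Z)\,P\,\exp\Big(-2\epsilon b-\epsilon\,\mathrm{cost}(Z)+\sum_u\lambda_u\Delta_u\Big).\tag{6}$$

*The last sum is not very negative.* Let $\Psi(D)=(D^+)^2/2g^2$. We have $|\Delta_u|\le C'M$, so the debt moves by at most $gC'M$ within a round. Hence $\Psi'$ differs from $\lambda_u$ by at most $(gC'M+1)/g^2$ everywhere between $D_{u-1}$ and $D_u$. It follows that

$$\lambda_u\Delta_u\ge\Psi(D_u)-\Psi(D_{u-1})-O(1/g).$$

Since $\Psi(D_b)\ge0=\Psi(D_0)$, summing gives $\sum_u\lambda_u\Delta_u\ge-O(g^2)=-o(b)$.

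*The outcome usually serves $S$.* For $Z'=Z\cap[u]$ we have $\mathrm{cost}(Z')-C'\mathrm{cost}_S(Z')\le D_u$. So $Z$ serves $S$ if the debt never exceeds $\epsilon b$.

Let $E$ be the sum of $\Delta_u^+$ over the steps with $D_{u-1}>\epsilon b/2$. The debt never exceeds $\epsilon b/2+M+E$. At each such step,

$$\lambda_u\ge(\epsilon b/2-gM-1)/g^2\ge\epsilon g/4.$$

Moreover, a cheap $u\notin S$ is included with probability at most $p_u$, because $N_u\ge y_u$. The conditional expectation of $\Delta_u^+$ is therefore at most

$$\theta_ue^{-(C'-1)\lambda_u\theta_u}\le\frac1{(C'-1)\lambda_u}=O(1/g).$$

Thus $\mathbb E[E]=O(g^2)=o(b)$. By Markov's inequality, $Z$ serves $S$ with $\mu$-probability at least $1/2$. Summing (6) over these outcomes, and using $\nu(Z)\ge e^{-o(b)}\nu_\lambda(Z)$, proves (5).

*Choosing the family.* Let $P'$ be the right side of (5). Select each $Z$ independently with probability

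$$\min\{1,\ (b+1)\,\nu(Z)\,e^{\epsilon\,\mathrm{cost}(Z)}/P'\}.$$

Each $s$-set is left unserved with probability at most $e^{-(b+1)}$, so all are served with probability greater than $1/2$. The expected weight is at most $(b+1)/P'$. Hence some family serves all $s$-sets and has weight at most $2(b+1)/P'\le e^{3\epsilon b}/P$. □

### 3.2 Query Time

Take $b$ as in Lemma 6, and large enough that $2(b+1)\le e^{\epsilon b}$.

**Lemma 7.** *At each depth of the recursion, $\mathsf{Cover}$ makes at most $2^be^{(C+4)\epsilon k}Q_{C'}(|x|,t)$ calls.*

*Proof.* Let $a$ attain the minimum in (1) for $Q_{C'}(|x|,t)$. To a call with arguments $Y$ and $s$, made after $l$ elements of $x$ have been passed, give the value

$$e^{-\epsilon(k/L)\,\mathrm{cost}(Y)}\,a^s(1-az')^{l-s}.$$

The first call has value 1. In a full block, Lemma 6 shows that the children of a call for one choice of $s'$ have total value at most $2e^{3\epsilon b}$ times that of their parent. Over all $s'$, the factor is at most $e^{4\epsilon b}$. In a short block it is at most $2^b$. So the values at any depth sum to at most $2^be^{4\epsilon k}$.

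Every call has $\mathrm{cost}(Y)\le CL$, $s\le t$ and $l-s\le|x|-t$. Its value is therefore at least $e^{-C\epsilon k}/Q_{C'}(|x|,t)$. □

**Theorem 8.** *Fix $C>1$ and $\delta>0$. Every dictionary has the following indexes, each constructed deterministically in time polynomial in the stated size.*

*(a) An index of $O(m^C(8C)^{2k})$ words that returns the first match, or reports that there is none, in time $O(2^{\delta k}Q_C(k,t)\lg m)$.*

*(b) An index of $m^Ck^{O(k)}$ words that reports all matches in time $O(2^{\delta k}Q_C(k,t)\lg m+occ)$.*

*Both run on a pointer machine. In both time bounds, $Q_C(k,t)$ may be replaced by $Q_C(|x|,t)$.*

*Proof.* Correctness and size follow from Lemmas 2, 3 and 5 and the construction in Section 2.4. By continuity, choose $C'$ so that $Q_{C'}\le2^{\delta k/3}Q_C$. Then choose $\epsilon$ so that $e^{(C+4)\epsilon}\le2^{\delta/3}$.

A call makes $O(1)$ moves in the trie, each taking $O(\lg mk)$ time. It also solves $O(1)$ set cover problems of constant size, for which $O(k)$ bits of precision in the weights suffice. The recursion has depth at most $k$. The result now follows from Lemma 7, with a further factor $2^{\delta k/3}$ absorbing the polynomial factors in $k$. □

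**Corollary 9.** *Fix $c\ge1$ and $0<\gamma<1$, and let $k\le c\lg m$. An index of size $m^{O(c/\gamma+c\lg c)}$, built in polynomial time, finds a match in time $O(m^\gamma)$ and all matches in time $O(m^\gamma(1+occ))$.*

*Proof.* Use Theorem 8(a) with $C=2c/\gamma$ and $\delta=\gamma/4c$. Since $z\le1/2C$ for $C\ge2$, we have $(1+z)^k\le m^{\gamma/2}$. By (2), the query time is $O(m^{3\gamma/4}\lg m)$. To report all matches, place such an index at every node of a balanced binary tree over the rows, as in the trees of [20], and descend only into nodes that contain a match. □

### 3.3 Lower Bound

In the *semigroup model* [15], an index is a collection of sets of rows, and its size is the number of sets. A query must express its answer as a union of stored sets, possibly overlapping, and pays for the number of sets used.

In the *pointer machine model* [9], an index is a directed graph of out-degree two, in which each node holds at most one row. A query follows pointers from a root and must visit a node holding each match. Only visits are charged.

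**Theorem 10.** *For all $C>1$, $\delta>0$ and $\alpha\ge1$ there is a constant $K$ with the following property. For all $k\ge K$, $1\le t\le k$ and $m\ge2^{Kk}$, some dictionary of $m$ rows satisfies both statements below at threshold $t$.*

*(a) Every semigroup index of size at most $m^C$ uses at least $2^{-\delta k}Q_C(k,t)$ sets on some query.*

*(b) If a pointer machine index of size at most $m^C$ answers every query with at most $T+\alpha\cdot occ$ visits, where $T\ge1$, then $T\ge2^{-\delta k}Q_C(k,t)$.*

*Proof.* Put $Q^*=2^{-\delta k}Q_C(k,t)$. We may assume $Q^*>1$. Choose $G>C$ so that $Q_G\ge2^{-\delta k/3}Q_C$, and let $j=\lceil3/\delta\rceil+1$. In this proof $z$ denotes $z_G$. Set

$$r=k-t,\qquad s=\min\{t,\lfloor zr/(1-z)\rfloor\},\qquad h=r+s,\qquad g=\lfloor Gs\rfloor.$$

We first note that

$$\binom hsz^s\ge\frac{Q_G(k,t)}{k+1}\qquad\text{and}\qquad\binom gsz^s\le1.\tag{7}$$

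If $t\le zk$, then $s=t$ and $h=k$, and the first inequality is the usual entropy bound. Otherwise $s$ is a mode of the binomial distribution with parameters $h$ and $z$, so $\binom hsz^s(1-z)^r\ge1/(h+1)$. The second inequality follows from $\binom gsG^{-s}(1-1/G)^{g-s}\le1$. For large $k$ we have $Q_G(k,t)>k+1$, so (7) also gives $s\ge1$ and $g<h$.

*A family with large unions.* A random $s$-subset of $[h]$ lies in a given $g$-set with probability $\pi=\binom gs/\binom hs\le(k+1)/Q_G(k,t)$. Draw $J=\lfloor2^{-k/j}/\pi\rfloor$ such subsets independently. The probability that some $j$ draws lie in a common $g$-set is at most $2^k\binom Jj\pi^j<1$. Fix an outcome in which this does not happen, and let $\mathcal F$ be the family of distinct sets drawn.

Any $j$ members of $\mathcal F$ have a union of size greater than $Gs$. No set was drawn $j$ times, so for large $k$,

$$|\mathcal F|\ge\frac Jj\ge\frac1j\Big(\frac{2^{\delta k/3}Q^*}{k+1}-1\Big)\ge jQ^*.$$

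*The dictionary.* Let $N=\lfloor(m/2^k)^{1/s}\rfloor$, so that $N^s\ge m/4^k$. The columns are the pairs in $[h]\times[N]$, together with $t-s$ common columns and one spare column. For each $F\in\mathcal F$ and each function $F\to[N]$, create a row consisting of the graph of the function and the common columns. There are at most $m$ such rows, each of size $t$. Pad the dictionary with rows containing only the spare column.

A random query consists of the graph of a uniform function $[h]\to[N]$ and the common columns. It has exactly $k$ elements and exactly $|\mathcal F|$ matches, one for each $F$. For any $j$ distinct rows to match simultaneously, more than $Gs$ values of the function must be prescribed. This has probability at most

$$N^{-Gs}\le(4^k/m)^G.\tag{8}$$

*Part (a).* Suppose every query uses fewer than $Q^*\le|\mathcal F|/j$ sets. Then every query uses a set of at least $j$ rows, all of which match. By (8), $1\le m^C(4^k/m)^G$. This is false when $K$ is large.

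*Part (b).* Suppose $T<Q^*$. The nodes visited by a query form a tree with at most $(\alpha+1)|\mathcal F|$ nodes. Choose one visited node for each match, order these nodes along an Euler tour, and form $\lfloor|\mathcal F|/j\rfloor$ groups of $j$ consecutive nodes. Some group lies within a stretch of at most $\sigma=4(\alpha+1)j$ steps of the tour. The highest node of this stretch reaches $j$ matches, each within $\sigma$ pointer steps.

The whole index has at most $m^C2^{(\sigma+1)j}$ sets of $j$ rows that can be reached from one node in this way. By (8), $1\le m^C2^{(\sigma+1)j}(4^k/m)^G$. Again this is false when $K$ is large. □

**Corollary 11.** *Fix $C>1$. For indexes of size $m^C$ and every threshold $t$, the optimal worst-case search cost is $Q_C(k,t)\,2^{\pm o(k)}$ in each of the following settings:*

- *the semigroup model, if $k\to\infty$ and $k=o(\lg m)$;*
- *reporting on a pointer machine with $O(1)$ time per match, if $k=\omega(\lg\lg m)$ and $k=o(\lg m/\lg\lg m)$.*

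*Proof.* Use Theorem 10, and Theorem 8 with a slightly smaller $C$. In the semigroup model, store $\{i:|A_i\cap Y|\ge t\}$ for each $Y\in\mathcal T$ and apply Lemmas 3 and 7. □

We can now bound what is gained by the incremental setting of [20]. There the query starts at the zero vector and changes one bit at a time.

**Corollary 12.** *Under the hypotheses of Theorem 10, suppose that a pointer machine with a read-only index of size $m^C$ reports all changes in the answer. Suppose also that every sequence of $\ell$ bit changes costs at most $\ell T$ visits, where $T\ge1$, plus $\alpha$ visits per reported change. Then $T\ge2^{-\delta k}Q_C(k,t)/k$.*

*Proof.* Turn on the bits of a query one at a time. The answer only grows, so this solves the static problem with at most $kT+\alpha\cdot occ$ visits. □

## 4 Extensions

### 4.1 Other Similarity Measures

Let row $i$ have score $f_i(A_i\cap x)$, where $f_i$ is non-decreasing under inclusion and its values fit in a word. Store the best row for $Y$ and its score at each node $Y\in\mathcal T$. Run $\mathsf{Cover}$ for every $t$, and take the best score stored at the root or at a leaf.

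No stored score exceeds the optimum, since $Y\subseteq x$. By Lemma 3, every non-empty set $A_i\cap x$ lies in some leaf, so the optimum is attained. The space is as in Theorem 8(a), and the time is $O(2^{\delta k}(1+z)^k\lg m)$. Jaccard and cosine similarity have this form once $|x|$ is fixed, so for them we store one answer for each value of $|x|$.

### 4.2 Mismatches and Wildcards

Now let the rows be arbitrary vectors in $\{0,1\}^d$, and let $1\le r\le d$. We reduce to the sparse case by finding a nearby center.

**Lemma 13.** *For every $\epsilon>0$ there are clusters of rows, of total size at most $m^{1+\epsilon}$, each within Hamming distance $O(r)$ of a center row. A structure of size $m^{1+\epsilon}2^{O(r)}\lg m+O(md)$ takes a vector $x$ and, in time $O(d\lg m)$, either finds a cluster containing all rows within distance $r$ of $x$ or certifies that there are no such rows. The construction is Las Vegas, with expected time polynomial in this size.*

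*Proof.* Let $D=\kappa r$ for a large integer constant $\kappa$. A *sketch* sends each coordinate to one of $D$ random buckets and records the parity of each bucket. Sketches never increase distances.

For two rows at distance at least $D$, the difference of their sketches is the endpoint of a random walk of at least $D$ steps on $\{0,1\}^D$. By Fourier inversion, each endpoint has probability at most

$$2^{-D}\sum_i\binom Di\Big|1-\frac{2i}D\Big|^D\le2\Big(\frac{1+e^{-2}}2\Big)^D\le2^{1-0.8D}.$$

For large $\kappa$, the two sketches are therefore within distance $2r$ with probability at most $2^{-D/2}$. Draw $\ell=\lceil6\lg m/D\rceil$ sketches. Repeat until every such pair of rows is separated by more than $2r$ in some sketch. Each attempt succeeds with probability at least $1/2$.

In a trie, store every $\ell$-tuple that is within distance $r$, in each component, of the sketches of some row. With the tuple, store one such row $p$. The number of tuples is at most $m(e\kappa)^{r\ell}\le m^{1+\epsilon}2^{O(r)}$ for large $\kappa$. If the tuple of $x$ is absent, no row is within distance $r$ of $x$. Otherwise every such row lies in the ball $B(p,D)$ of rows within distance $D$ of $p$.

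For each row $p$, choose $R_p=3^iD$ with $0\le i\le\lceil1/\epsilon\rceil$ such that $|B(p,3R_p)|\le m^\epsilon|B(p,R_p)|$. Go through the balls $B(p,R_p)$ in order of decreasing radius, and keep each one that is disjoint from those already kept. The clusters are the kept balls with their radii tripled. Their total size is at most $m^{1+\epsilon}$. Every $B(p,R_p)$ meets a kept ball of at least the same radius, so $B(p,D)$ lies in a cluster. Store a pointer to this cluster with $p$. □

**Theorem 14.** *Fix $C>1$ and $\delta>0$. Let $\beta=1/(1-z)$ for queries allowing $r$ mismatches, and $\beta=1+z$ for queries with at most $r$ wildcards.*

*(a) An index of size $m^C2^{O(r)}+O(md)$, with Las Vegas pre-processing, finds a match in worst-case time $O((d+2^{\delta r}\beta^r)\lg m)$. With size $m^C(2r)^{O(r)}+O(md)$, it reports all matches in $O(occ)$ additional time.*

*(b) If $r$ and $(\lg m)/r$ are large enough, then in some dimension $d=O(r\,m^{O(1/r)})$, reporting on a pointer machine of size $m^C$ with $O(1)$ visits per match requires search time at least $2^{-\delta r}\beta^r$.*

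*Proof.* (a) Apply Lemma 13, setting any wildcards to zero. Add the center of the cluster, modulo 2, to its rows and to the query. The rows now have at most $k=O(r)$ ones. We may assume the same of the query, since otherwise nothing matches.

For mismatches, index the rows of each size $w$ separately. Such a row is within distance $r$ of $x$ exactly when $A_ix\ge t=\lceil(w+|x|-r)/2\rceil$. If $t>\min\{w,|x|\}$, no such row matches. If $t\le0$, all of them do. In the remaining cases $t\le w$ gives $w\ge|x|-r$, and hence $|x|-t\le r$. By (2), $Q_C(|x|,t)\le(1-z)^{-r}$.

For wildcards, let $W$ be the set of wildcard positions and $F$ the set of ones outside $W$. A row matches exactly when $F\subseteq A_i$ and $A_i\setminus F\subseteq W$. For each $F$ contained in a row and each $w\le r$, index the sets $A_i\setminus F$ of size $w$ with $A_i\supseteq F$. Query these indexes with $W$ and threshold $w$, the case $w=0$ being immediate. Each row occurs in $2^{O(r)}$ indexes, and each query has $Q_C\le(1+z)^r$.

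In both cases use Theorem 8 with exponent $C-\epsilon$ and a smaller $\delta$. Since the clusters have total size at most $m^{1+\epsilon}$, the $(C-\epsilon)$-th powers of their sizes sum to at most $m^C$. Continuity gives the stated time.

(b) In the proof of Theorem 10, the non-padding rows have exactly $t$ ones and the queries have exactly $k$. A row matches exactly when it is contained in the query, or equivalently when it is at distance at most $k-t$ from it.

For mismatches take $k=\lceil r/(1-z)\rceil$ and $t=k-r$, so that $Q_C(k,t)=(1-z)^{-r}$. For wildcards take $k=r$ and the $t$ that maximizes $\binom rtz^t$, and replace the ones of each query by wildcards. By (2), $Q_C(k,t)\ge(1+z)^r/(r+1)$. In both cases $s=\Omega(r)$, which bounds the dimension. Apply Theorem 10 with a smaller $\delta$. □

When $\sqrt{\lg m}\ll r\ll\lg m/\lg\lg m$, the dimension in (b) is $2^{o(r)}$ and $(2r)^{O(r)}=m^{o(1)}$. The two parts of Theorem 14 then agree up to a factor $2^{o(r)}$.

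## 5 Conclusion

For the sparsities and models of Corollary 11, the worst-case cost of exact similarity search in space $m^C$ is $Q_C(k,t)$, up to a factor $2^{o(k)}$. The hardest dictionaries treat all columns of a query alike. Prices reduce every other dictionary to a weighted covering problem, and Lemma 6 shows that this problem has no larger exponent, even though its weights are adaptive.

### 5.1 Future Work

For $k=\Theta(\lg m)$, the factor $2^{O(k)}$ in the space is no longer negligible, and we do not know the exact tradeoff. We also do not know whether reporting in constant time per match needs the factor $k^{O(k)}$, or whether random access can beat $Q_C(k,t)$ for finding a single match. Finally, the block length in Lemma 6 is a very large constant, so a practical index would need a different implementation of line 4.

## References

[1] P. Afshani. Improved pointer machine and I/O lower bounds for simplex range reporting and related problems. In *Proc. SoCG*, 2012.

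[2] P. Afshani and J. S. Nielsen. Data structure lower bounds for document indexing problems. In *Proc. ICALP*, 2016. arXiv:1604.06264.

[3] T. D. Ahle and J. B. T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. In *Proc. FOCS*, 2020.

[4] A. Andoni, S. Jiang, and O. Weinstein. A framework for building data structures from communication protocols. In *Proc. STOC*, 2025. arXiv:2506.20761.

[5] B. Awerbuch and D. Peleg. Sparse partitions. In *Proc. FOCS*, 1990.

[6] J. Bibbens, L. Borevitz, and S. McCauley. Space-efficient text indexing with mismatches using function inversion. arXiv:2604.01307, 2026.

[7] P. Bille, I. L. Gørtz, H. W. Vildhøj, and S. Vind. String indexing for patterns with wildcards. arXiv:1110.5236, 2011.

[8] M. Charikar, P. Indyk, and R. Panigrahy. New algorithms for subset query, partial match, orthogonal range searching, and related problems. In *Proc. ICALP*, 2002.

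[9] B. Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. *Journal of the ACM*, 37(2), 1990.

[10] T. Christiani and R. Pagh. Set similarity search beyond MinHash. In *Proc. STOC*, 2017.

[11] V. Cohen-Addad, L. Feuilloley, and T. Starikovskaya. Lower bounds for text indexing with mismatches and differences. In *Proc. SODA*, 2019.

[12] R. Cole, L.-A. Gottlieb, and M. Lewenstein. Dictionary matching and indexing with errors and don't cares. In *Proc. STOC*, 2004.

[13] B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. In *Proc. ESA*, 2022. arXiv:2206.13481.

[14] B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma. Approximate monotone local search for weighted problems. arXiv:2308.15306, 2023.

[15] M. L. Fredman. A lower bound on the complexity of orthogonal range queries. *Journal of the ACM*, 28(4), 1981.

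[16] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *Proc. STOC*, 1997.

[17] K. Gajulapalli, A. Golovnev, S. King, and S. Saraogi. Online orthogonal vectors revisited. arXiv:2605.04798, 2026.

[18] T. Kociumaka and J. Radoszewski. Space-efficient $k$-mismatch text indexes. arXiv:2510.26264, 2025.

[19] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 30(2), 2000.

[20] K. Levchenko, J. Ma, Z. Xiao, and Y. Zhang. Incremental sparse binary vector similarity search in high-dimensional space. Manuscript.

[21] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[22] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3), 2005.
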